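# A Topological Lavrentiev Gap in Variational Neural Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational neural transport solves an aggregation-diffusion equation by moving the initial density along a regular velocity field trained on the Onsager loss. Its convergence theory assumes strictly positive data. We study how far this assumption can be relaxed, for the population loss with smooth potentials on a smooth bounded convex domain.

Suppose that the exact solution is continuous, and that its positivity set loses a component or reaches a boundary on which the datum vanished. Then the loss has a positive lower bound over all regular velocity fields tangent to the boundary. Moreover, an $L^1$ error $\varepsilon$ forces a loss of at least $c/\varepsilon-1$.

We prove converses for data with a smooth square root whose positivity set $U$ has a collar. For linear diffusion in dimension $d\ge2$, the loss can tend to zero exactly when $U$ is connected and meets the boundary. For compactly supported data, minimizing sequences approach the solutions of a segregated control problem, provided that $U$ is connected and $d\geq2$, or that $d\ge4$. In the same range we obtain an exact criterion for the porous medium equation. The underlying approximation theorem fails for two components in dimensions two and three.

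## 1. Introduction

We study the aggregation-diffusion equation

$$
\begin{cases}
\partial_t\rho=\nabla\cdot(\rho\nabla\mu[\rho]),\qquad \mu[\rho]=H'(\rho)+V+W*\rho, & x\in\Omega,\\
\rho(0,\cdot)=\rho_0, & x\in\Omega,\\
\rho\nabla\mu[\rho]\cdot\mathbf n=0, & x\in\partial\Omega .
\end{cases}\tag{1.1}
$$

Here $H(\rho)=\rho\log\rho-\rho$, which we call the case $m=1$, or $H(\rho)=\rho^m$ with $m>1$. Initial densities that vanish on part of $\Omega$ are natural in both cases. They describe separate colonies of cells, or droplets in a porous medium.

Li and Liu [12] approximate (1.1) by transporting $\rho_0$ along a neural velocity field $v$. With $\rho_v$ the transported density, they minimize

$$
L(v)=\int_0^T\!\!\int_\Omega\rho_v\,\big|v+\nabla\mu[\rho_v]\big|^2\,dx\,dt .\tag{1.2}
$$

Related objectives appear in [2, 16, 17]. For $m=1$ and strictly positive data, Li and Liu show that $L$ controls the Kullback–Leibler error, and that $L\to0$ under approximation and optimization hypotheses [12, Theorem 3.5 and Corollary 5.5]. The approximation theorem of Shen and Wang [16, Theorem 4] similarly assumes that $\nabla\log\rho_0$ is bounded. For data with zeros, [12, Remark 3.6] adds a small constant to $\rho_0$. The error analysis of [12] does not cover $m>1$.

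A regular flow preserves the topology of the set where the density vanishes. We show that the loss detects part of this topology. The infimum of (1.2) over regular fields can then be positive although the exact solution has zero loss. This is a Lavrentiev gap. It differs from the closest earlier work in two ways.

- **Distinction from expressivity bounds [5, 7, 20].** Topological limitations of normalizing flows are well known. They force large Lipschitz constants, but flows with unrestricted constants still approximate densities in $L^1$ [15]. Our lower bound holds however large the constants are.
- **Distinction from constrained stochastic control [8, 11].** The cost of keeping a diffusion inside a prescribed domain is classical. Here the constraint is created by the parameterization, and the main task is to identify it.

Our contributions are the following. All but the first use the smoothness and collar conditions of Assumption 4.1.

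- **A lower bound for every network.** If the exact solution is continuous and merges components, or wets a dry boundary, then $L(v)\ge c$ and $(1+L(v))\|\rho_v-\rho^*\|_{L^1}\ge c$ (Theorem 3.1).
- **The exact replacement for positivity.** For $m=1$ and $d\ge2$, we have $\inf L=0$ if and only if $\{\rho_0>0\}$ is connected and meets $\partial\Omega$ (Corollary 4.3).
- **The closure of the method.** For compactly supported data, the limits of flows are exactly the evolutions that vanish on $\partial\Omega$ and keep the initial components segregated. This holds for one component if $d\ge2$, and for any number if $d\ge4$ (Theorem 4.2). The restriction $d\ge4$ is necessary (Example 6.2).
- **Explicit consequences.** In that range, and with $W=0$, linear diffusion from one component is replaced by a conditioned diffusion (Theorem 5.1). With $V=W=0$, the long-time loss for the heat equation is given by an optimal partition problem (Theorem 5.2), and merging and wetting are the only obstructions for the porous medium equation (Theorem 5.3).

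Section 2 sets up the problem, and Section 3 proves the lower bound. Section 4 determines the closure, and Section 5 draws the consequences. Section 6 gives examples. Technical lemmas are proved in Appendix A.

**Notation and function spaces.** The norm $\|\cdot\|_p$ and the integral $\iint$ refer to $(0,T)\times\Omega$. Topological notions for subsets of $\overline\Omega$ are relative to $\overline\Omega$. The Fisher information is $I(\rho)=\int|\nabla\rho|^2/\rho$. A time-dependent object is *smooth* if it is $C^\infty$ on finitely many closed time slabs, with densities and maps continuous in time. An *isotopy* is a smooth path of diffeomorphisms of $\overline\Omega$, and $\mathcal G$ is the group of diffeomorphisms isotopic to the identity.

## 2. Variational Formulation

Throughout, we assume that

- $\Omega\subset\mathbb R^d$ is bounded and convex, with smooth boundary;
- $V$ and $W$ are smooth, and $W$ is even;
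- $\rho_0\in C(\overline\Omega)$ is a probability density.

Let $U=\{x\in\overline\Omega:\rho_0(x)>0\}$, with components $U_i$. Put $\rho_{0,i}=\rho_0\mathbf 1_{U_i}$ and $M_i=\int\rho_{0,i}$. The free energy

$$E(\rho)=\int_\Omega\Big(H(\rho)+V\rho+\tfrac12\rho\,W*\rho\Big)dx$$

is bounded below and displacement semiconvex. Its Wasserstein gradient flow from $\rho_0$ is the solution $\rho^*$ of (1.1); see [1, Chapter 11].

Let $\mathcal V$ be the space of fields with

$$v,\ \nabla\cdot v\in L^2(0,T;W^{1,\infty}(\Omega)),\qquad v\cdot\mathbf n=0\ \text{ on }\partial\Omega .$$

It contains every tangent field allowed by [12, Assumption 5.1]. The flow map $X_t$ of $v\in\mathcal V$ is a bi-Lipschitz homeomorphism of $\overline\Omega$, and

$$
\rho_v(t,X_t(x))=\rho_0(x)\exp\Big(-\int_0^t\nabla\cdot v(s,X_s(x))\,ds\Big).\tag{2.1}
$$

Write $G(\rho)=\int\rho|\nabla H'(\rho)|^2=c_m\int|\nabla\rho^{m-1/2}|^2$. We set $L(v)=\infty$ unless $G(\rho_v)$ is integrable in time. The quantity of interest is

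$$\mathcal A(T)=\inf_{v\in\mathcal V}L(v).$$

A superscript $\delta\in[0,1]$ means that $\rho_0$ is replaced by $\rho_0^\delta=(\rho_0+\delta)/(1+\delta|\Omega|)$.

Expanding the square in (1.2) gives

$$
L(v)=\iint\rho_v\big(|v|^2+|\nabla\mu[\rho_v]|^2\big)+2E(\rho_v(T))-2E(\rho_0).\tag{2.2}
$$

Hence, uniformly in $\delta$,

$$
\iint\rho_v^\delta|v|^2+\int_0^TG(\rho_v^\delta)\,dt\le C\big(1+L^\delta(v)\big).\tag{2.3}
$$

Let $r=v+\nabla\mu[\rho_v]$ be the residual. The proof of the contraction estimate [1, Theorem 11.1.4], with $r$ as an extra drift, gives $\frac d{dt}W_2\le CW_2+\|r\|_{L^2(\rho_v)}$. Therefore

$$
\sup_{t\le T}W_2(\rho_v^\delta(t),\rho^*(t))\le C\big(W_2(\rho_0^\delta,\rho_0)+L^\delta(v)^{1/2}\big).\tag{2.4}
$$

To describe limits, we use densities and fluxes. A *pair* $(\sigma,j)$ has $\sigma\ge0$, $\sqrt\sigma\in L^2(0,T;H^1(\Omega))$, and finite energy

$$\mathcal E(\sigma,j)=\iint\frac{|j|^2+|\nabla\sigma|^2}{\sigma}.$$

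A smooth pair is required to satisfy $j\cdot\mathbf n=0$, and its *source* is $s=\partial_t\sigma+\nabla\cdot j$. A *curve* is a pair that weakly solves the continuity equation with no flux. Its loss is (1.2) with $v=j/\sigma$. A *flow* is a curve $(\rho_v,\rho_vv)$ with $v\in\mathcal V$.

Pairs *converge in energy* if $\sqrt\sigma$, $\nabla\sqrt\sigma$ and $j/\sqrt\sigma$ converge in $L^2$. We use four standard facts.

- **(F1)** $\mathcal E$ is convex and homogeneous of degree one, hence subadditive.
- **(F2)** Convergence of $(\sigma_n,j_n)$ in $L^1$, together with $\limsup\mathcal E(\sigma_n,j_n)\le\mathcal E(\sigma,j)$, implies convergence in energy. Indeed, weak convergence and convergence of norms give strong convergence.
- **(F3)** The loss is continuous along curves converging in energy if $m=1$, or if the densities are uniformly bounded.
- **(F4)** Curves of bounded mass and energy have a subsequence whose densities converge in $L^1$, while $\nabla\sqrt{\sigma_n}$ and $j_n/\sqrt{\sigma_n}$ converge weakly [18]. The limit is a curve with the limiting initial value. For $m=1$, the loss is lower semicontinuous along this subsequence.

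## 3. Lower Bounds

**Theorem 3.1.** *Let $m\ge1$ and $d\ge1$, and let $\rho^*$ be continuous on $(0,T]\times\overline\Omega$. Suppose that one of the following holds at some $t_0\in(0,T]$:*

*(a) the set $\{\rho^*(t_0)>0\}$ has finitely many components, and fewer than $U$;*

*(b) $\rho_0$ vanishes on $\partial\Omega$, but $\rho^*(t_0)$ does not vanish identically there.*

*Then there are $c,\kappa>0$ such that*

$$
L^\delta(v)\ge c,\qquad \|\rho_v^\delta-\rho^*\|_1\ge\frac c{1+L^\delta(v)}\tag{3.1}
$$

*for all $\delta\geq0$ and $v\in\mathcal V$ with $\delta\exp\big(\int_0^T\|\nabla\cdot v\|_{L^\infty(\Omega)}dt\big)\le\kappa$. In particular, (3.1) holds for every $v\in\mathcal V$ when $\delta=0$.*

*Proof.* Assume that $L^\delta(v)<\infty$. Write $\rho=\rho_v^\delta$ and $e(t)=\|\rho(t)-\rho^*(t)\|_{L^1(\Omega)}$. By (2.1), we have $\rho(t)\le\kappa$ outside $X_t(U)$.

**Step 1.** We show that, for small $\kappa$, there is a fixed time interval $J$ on which

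$$e(t)\big(1+G(\rho(t))\big)\ge c .\tag{3.2}$$

It suffices to consider times at which $e(t)$ is below a small constant.

In case (a), let $\{\rho^*(t_0)>0\}$ have $n$ components, and put $\underline M=\min_{i\le n+1}M_i$. Choose a smooth connected domain $\omega_l$ compactly inside each of these $n$ components, and let $\omega=\bigcup_l\omega_l$. By continuity, we can choose them, together with $J\ni t_0$ and $\ell>0$, so that

$$3\ell\le\rho^*\le C\ \text{ on }J\times\omega,\qquad \int_{\Omega\setminus\omega}\rho^*(t)\le\underline M/8\ \text{ for }t\in J .$$

Take $\kappa\le\min(\ell,1,1/|\Omega|)$. Each set $X_t(U_i)$ with $i\le n+1$ has $\rho$-mass at least $\underline M/2$. Its intersection with $\omega$ therefore has $\rho^*$-mass at least $\underline M/4$, so it meets some $\omega_l$ in volume at least $c$. Two indices, say $1$ and $2$, share the same $l$. Define

$$f=\min\{1,(\rho/\ell-1)_+\}\,\mathbf 1_{X_t(U_1)} .$$

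The first factor is continuous, lies in $H^1$, and vanishes on the boundary of $X_t(U_1)$. Hence $f\in H^1$.

The set $D=\omega_l\cap\{\rho<2\ell\}$ has volume at most $e(t)/\ell$. Thus $f$ equals $0$ and $1$ on subsets of $\omega_l$ whose volumes are bounded below. The Poincaré inequality and the Cauchy–Schwarz inequality, used as in [13], give

$$c\le\int_{\omega_l}|\nabla f|\le C|D|^{1/2}G(\rho)^{1/2}.$$

This proves (3.2).

In case (b), choose a ball $B$ centered on $\partial\Omega$, and $J$ and $\ell$, such that $\rho^*\ge3\ell$ on $J\times(\Omega\cap B)$. The function $f=\min\{1,(\rho/\ell-1)_+\}$ vanishes on $\partial\Omega$. The same argument applies on $\Omega\cap B$, with the Poincaré inequality for functions vanishing on part of the boundary.

**Step 2.** By (3.2) and the Cauchy–Schwarz inequality,

$$c|J|^2\le\int_Je\,dt\int_J\big(1+G(\rho)\big)dt .$$

With (2.3), this is the second inequality in (3.1).

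**Step 3.** If the first inequality failed for all small $c$ and $\kappa$, there would be $\delta_n\to0$ and $v_n$ with $L^{\delta_n}(v_n)\to0$, all satisfying (3.2). By (2.3) and Fatou's lemma, there is a time $t\in J$ at which $G(\rho_n(t))$ is bounded along a subsequence. By Rellich's theorem, this subsequence $\rho_n(t)$ is precompact in $L^1(\Omega)$. Its limit is $\rho^*(t)$ by (2.4), which contradicts (3.2). ∎

**Remark 3.2 (Linear diffusion).** For $m=1$, the solution is continuous and positive on $(0,T]\times\overline\Omega$. The theorem then applies for every $T>0$ as soon as $U$ is disconnected or misses $\partial\Omega$.

**Remark 3.3 (Regularized data).** Under the hypotheses of the theorem, a field with $L^\delta(v)<c$ must satisfy

$$\int_0^T\|\nabla\cdot v\|_{L^\infty(\Omega)}\,dt>\log(\kappa/\delta).$$

The bounds in [12, Assumption 5.1] therefore cannot be uniform in $\delta$ along a convergent sequence. In particular, sending $\delta\to0$ within a fixed bounded class of networks does not remove the gap.

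## 4. The Closure of the Flows

**Assumption 4.1.**

1. $\rho_0=u_0^2$ with $u_0\in C^\infty(\overline\Omega)$.
2. $U$ has a *collar*: there is a smooth autonomous field $w$, tangent to $\partial\Omega$, whose flow $\Theta_s$ satisfies $\overline U\subset\Theta_s(U)$ for all $s>0$.

The second condition holds if $U=\{\phi>0\}$, where $\phi$ is smooth and $0$ is a regular value of both $\phi$ and $\phi|_{\partial\Omega}$. It implies that $\overline U_i\subset\Theta_s(U_i)$. Hence $U$ has finitely many components $U_1,\dots,U_k$, and their closures are disjoint.

We define a class $\mathcal S$ of curves in two cases.

- If $U$ is connected and meets $\partial\Omega$, then $\mathcal S$ consists of all curves starting at $\rho_0$.
- If $U\cap\partial\Omega=\emptyset$, then $\mathcal S$ consists of the sums of $k$ curves $(\rho_i,j_i)$, called *phases*, such that

$$\rho_i(0)=\rho_{0,i},\qquad\sqrt{\rho_i}\in L^2(0,T;H_0^1(\Omega)),\qquad\rho_i\rho_l=0\quad(i\ne l).$$

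Every flow belongs to $\mathcal S$. A phase of a general curve in $\mathcal S$ may split, reconnect or fill its holes.

**Theorem 4.2 (Closure).** *Let Assumption 4.1 hold. Suppose either that $k=1$ and $d\ge2$, or that $U\cap\partial\Omega=\emptyset$ and $d\ge4$. Then every curve in $\mathcal S$ is a limit in energy of flows with $v\in C^\infty([0,T]\times\overline\Omega)$. If the curve has bounded density, the approximating densities can be chosen uniformly bounded.*

**Corollary 4.3.** *Let $m=1$, and let Assumption 4.1 hold.*

1. *In the cases of Theorem 4.2, $\mathcal A(T)=\min_{\mathcal S}L$. Every minimizing sequence of flows has a subsequence whose densities converge in $L^1$ to the density of a minimizer in $\mathcal S$.*
2. *For every $d\ge2$, we have $\mathcal A(T)=0$ if and only if $U$ is connected and meets $\partial\Omega$.*

*Proof.* By (2.3) and (F4), applied to each phase, a sequence of flows with bounded loss has a subsequential limit in $\mathcal S$, and the loss is lower semicontinuous. Theorem 4.2 and (F3) give $\mathcal A(T)\le\inf_{\mathcal S}L$. This proves (1).

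If $U$ is connected and meets $\partial\Omega$, the exact solution belongs to $\mathcal S$. In every other case, Remark 3.2 applies. ∎

**Remark 4.4 (Networks).** By (2.1), convergence of smooth fields in $L^2(0,T;C^2)$ implies convergence of their flows in energy, with uniformly bounded densities. Let $\nu$ be a smooth extension of $\mathbf n$, and let $\varphi$ be a defining function of $\partial\Omega$. The fields $N_1-(N_1\cdot\nu)\nu+\varphi N_2$, with $\tanh$ networks $N_1,N_2$, are $C^2$-dense among smooth tangent fields [10]. Theorem 4.2 and its consequences therefore hold for these networks.

The proof of Theorem 4.2 uses five lemmas. The first two allow us to cut a curve and then repair the continuity equation.

**Lemma 4.5 (Smoothing).** *Every curve is a limit in energy of smooth curves supported in arbitrarily small neighborhoods of its space-time support. Upper bounds on the density, global or local in time, are preserved up to a fixed factor.*

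**Lemma 4.6 (Removal of a source).** *Let $(\sigma,j)$ be a smooth pair with source $s$, and put $\alpha=(2\|s\|_1)^{1/2}$. There is a curve $(\hat\sigma,\hat j)$ with $\hat\sigma\le\sigma$ and*

$$\sup_t\int_\Omega(\sigma-\hat\sigma)\le\alpha^2,\qquad \|\hat j/\sqrt{\hat\sigma}\|_2\le\|j/\sqrt\sigma\|_2+\alpha,$$

$$\|\hat j-j\|_1\le\alpha\big(\sqrt T\,\|j/\sqrt\sigma\|_2+\|\sigma\|_1^{1/2}\big).$$

*For every $q\ge0$ and every time interval $J$,*

$$
\|\hat\sigma^{q-1/2}\nabla\hat\sigma\|_{L^2(J\times\Omega)}\le\|\sigma^{q-1/2}\nabla\sigma\|_{L^2(J\times\Omega)}+\alpha\|\sigma\|_\infty^q .\tag{4.1}
$$

**Lemma 4.7 (Connection to the datum).** *Let $\sigma$ be a bounded density of mass $M_i$, supported in $\Theta_{1/2}(\overline U_i)$, with $I(\sigma)<\infty$. There is a curve from $\rho_{0,i}$ to $\sigma$, supported in $\Theta_1(\overline U_i)$ and bounded by $C+\sup\sigma$. It is smooth if $\sigma$ is smooth. Its duration and energy can be made to tend to zero if $\sigma\to\rho_{0,i}$ in $L^2(\Omega)$ with $I(\sigma)$ bounded.*

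Call a finite union of pairwise disjoint compact convex subsets of $\Omega$ a *cluster*.

**Lemma 4.8 (Isotopies).**

1. *Let $d\ge2$, and let $O\subset\overline\Omega$ be open and connected. If $O$ misses $\partial\Omega$, put $P=\partial\Omega$. Otherwise put $P=\{p\}$, for a suitable $p\in\partial\Omega$ depending only on $O$. For every cluster $C\subset O$ and every compact $K\subset\overline\Omega\setminus P$, there is an isotopy $\Psi_s$ from the identity with $C\subset\Psi_s(O)$ for all $s$ and $K\subset\Psi_1(O)$.*
2. *Let $d\ge4$. Let $A_1,\dots,A_k\subset\Omega$ be disjoint finite unions of closed cubes of one grid. Let $K_i\subset A_i$ be compact and disjoint from the $(d-2)$-skeleton. Then $K_i\subset\Phi(U_i)$ for all $i$, for some $\Phi\in\mathcal G$.*
3. *Let $d\ge3$, let $\Phi,\Phi'\in\mathcal G$, and let $C_i\subset\Phi(U_i)\cap\Phi'(U_i)$ be clusters. There is an isotopy $\Phi_s$ from $\Phi$ to $\Phi'$ with $C_i\subset\Phi_s(U_i)$ for all $i$ and $s$.*

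The last lemma says that moving the set $U$ costs arbitrarily little, because a very small amount of mass can carry it.

**Lemma 4.9 (Realization by a flow).** *Let $\Phi_t$ be an isotopy with $\Phi_t=\Theta_{2t/\tau}$ on $[0,\tau]$, and put $\mathcal O=\{(t,x):x\in\Phi_t(U)\}$. Let $(\sigma,j)$ be a smooth curve that equals $(\rho_0,0)$ on $[0,\tau]$ and whose support in $\{t\ge\tau\}$ lies in $\mathcal O$. Then it is a limit, in energy and uniformly in the density, of flows of $C^\infty$ fields.*

*Proof of Theorem 4.2.* Convergence in energy is metrizable, so we may approximate in successive steps. Let $(\rho_i,j_i)$ be the phases of the curve, with a single phase if $k=1$. After a small delay, we may assume that they are at rest on $[0,4\tau]$.

**Step 1. Separate the supports.** If $U\cap\partial\Omega=\emptyset$, extend the phases by zero and contract them by a homothety with ratio close to $1$. They are then compactly supported in $\Omega$. In all cases, apply Lemma 4.5 to obtain smooth curves $(\rho_i^\varepsilon,j_i^\varepsilon)$. If $k=1$, call this pair $(\sigma_1,\tilde j_1)$.

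If $k\ge2$, the smoothed phases may overlap. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,\frac23]$ and to $1$ on $[\frac34,1]$. With $A(z)=(z\chi^2)'$ and $B(z)=z^2(\chi^2)'$, define

$$
z_i=\frac{\rho_i^\varepsilon}{\varepsilon+\sum_l\rho_l^\varepsilon},\qquad
\sigma_i=\chi(z_i)^2\rho_i^\varepsilon,\qquad
\tilde j_i=A(z_i)j_i^\varepsilon-B(z_i)\sum_lj_l^\varepsilon .
$$

The supports lie in the disjoint compact sets $\{z_i\ge\frac23\}$. Direct differentiation gives the source

$$s_i=\nabla z_i\cdot\Big(A'(z_i)j_i^\varepsilon-B'(z_i)\sum_lj_l^\varepsilon\Big).$$

Let $e^\varepsilon$ be the sum of the energy densities of the smoothed phases, and let $N_i=\{\frac23<z_i<\frac34\}$. Outside $N_i$, the new pair is zero or unchanged. On $N_i$, both $|s_i|$ and the new energy density are at most $Ce^\varepsilon$. The second bound uses $|A|+|B|\le C\chi$.

As $\varepsilon\to0$, the function $e^\varepsilon$ converges in $L^1$ to a limit that vanishes almost everywhere on $\{\sum_l\rho_l=0\}$. On the complement, $z_i\to\mathbf 1_{\{\rho_i>0\}}$ in measure. Hence $\iint_{N_i}e^\varepsilon\to0$. By (F2), the pairs $(\sigma_i,\tilde j_i)$ converge in energy to the phases, and $\|s_i\|_1\to0$.

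For $t\le7\tau/2$ and small $\varepsilon$, the density $\sigma_i(t)$ is uniformly bounded and supported in $\Theta_{1/2}(U_i)$.

**Step 2. Cut along a grid.** Fix $\varepsilon$. Choose times $3\tau=t_0<\dots<t_n=T$ and a cubic grid. Make the grid so fine that each cube meeting $\Theta_{1/2}(\overline U_i)$ meets $\overline\Omega$ only inside $\Theta_2(U_i)$.

If $k=1$, take $n=1$. If also $U$ meets $\partial\Omega$, place a vertex of the grid at the point $p$ of Lemma 4.8(1) for $O=\Theta_2(U)$.

If $k\ge2$, let $A_{i,l}$ be the union of the cubes that meet the support of $\sigma_i$ during $[t_l,t_{l+1}]$. For fine enough choices, $A_{1,l},\dots,A_{k,l}$ are disjoint subsets of $\Omega$.

There are smooth cutoffs $0\le\zeta\le1$ that vanish near

$$[0,T]\times\big((d-2)\text{-skeleton}\big)\quad\text{and}\quad\{t_0,\dots,t_n\}\times\big(\partial\Omega\cup\text{grid hyperplanes}\big),$$

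and for which $\|1-\zeta\|_1+\|\nabla\zeta\|_2+\|\partial_t\zeta\|_1$ is arbitrarily small. For the first set, use logarithmic cutoffs in the two normal variables. For the second, use cutoffs of width $h$ in space and $h^2$ in time, for which $\|\nabla\zeta\|_2^2+\|\partial_t\zeta\|_1\le Ch$. Then take the product.

Multiply each pair by $\zeta^2$. The additional source is $\sigma_i\partial_t\zeta^2+\tilde j_i\cdot\nabla\zeta^2$. It is arbitrarily small in $L^1$, and the pair changes arbitrarily little in energy. Let $\Sigma_i$ be the new space-time support.

**Step 3. Enclose the supports.** At time $t_l$, the part of $\Sigma_i$ in a cube $Q$ is a compact subset of the convex open set $\Omega\cap\operatorname{int}Q$. Slightly enlarged convex hulls of these parts form a cluster $C_{i,l}$. It contains the section $\Sigma_i(t)$ for all $t$ near $t_l$.

Set $\Phi_t=\Theta_{2\min(t/\tau,1)}$ for $t\le t_0$. If $k=1$, continue with the isotopy of Lemma 4.8(1), run during a short interval after $t_0$. Here $C=C_{1,0}$, and $K$ is the spatial projection of $\Sigma_1$.

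If $k\ge2$, apply Lemma 4.8(2) on each slab to the sets

$$K_i=C_{i,l}\cup C_{i,l+1}\cup\bigcup_{t_l\le t\le t_{l+1}}\Sigma_i(t).$$

This gives one diffeomorphism for each slab. Lemma 4.8(3) joins it to the preceding one during a short interval after $t_l$.

In both cases, $\Sigma_i(t)\subset\Phi_t(U_i)$ for all $t\ge\tau$.

**Step 4. Restore the equation and the datum.** Apply Lemma 4.6 to each pair; this does not enlarge its support. Normalize its mass to $M_i$. Then apply Lemma 4.5 so finely that the support stays in $\mathcal O$ for $t\ge2\tau$. By (F2), these smooth curves converge in energy to the phases as $\varepsilon\to0$.

Along a subsequence, there is a time $t_*\in(2\tau,3\tau)$ at which their square roots converge in $H^1(\Omega)$ to $\sqrt{\rho_{0,i}}$. The densities at that time are uniformly bounded, so they converge in $L^2(\Omega)$. Replace the part before $t_*$ by rest at $\rho_{0,i}$, followed by the short curve of Lemma 4.7. Convergence in energy is preserved.

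The sum of the resulting curves satisfies the hypotheses of Lemma 4.9, which gives the required flows. Every step preserves uniform upper bounds on the density. ∎

## 5. Error Analysis

In this section, Assumption 4.1 holds and $U\cap\partial\Omega=\emptyset$. In particular, $\overline U\subset\Omega$.

### 5.1. Control of the KL divergence from a different density

Let $m=1$ and $W=0$. Let $h$ and $g$ vanish on $\partial\Omega$ and solve

$$
\begin{aligned}
\partial_th+\Delta h-\nabla V\cdot\nabla h&=0, & h(T)&=1,\\
\partial_tg-\Delta g-\nabla\cdot(g\nabla V)&=0, & g(0)&=\rho_0/h(0).
\end{aligned}
$$

Then $h(0,x)$ is the probability that the diffusion started at $x$ stays in $\Omega$ until time $T$. The product $\rho^\dagger=gh$ is its density when the starting point has law $\rho_0$ and the path is then conditioned to stay in $\Omega$.

**Theorem 5.1.** *Let $m=1$, $W=0$ and $d\ge2$, and let $U$ be connected. Then*

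$$\mathcal A(T)=4\int_\Omega\rho_0\log\frac1{h(0)}\,dx>0,$$

*and every $v\in\mathcal V$ satisfies*

$$\sup_{t\le T}D_{KL}\big(\rho_v(t)\,\|\,\rho^\dagger(t)\big)\le\tfrac14\big(L(v)-\mathcal A(T)\big).$$

Thus every minimizing sequence converges to $\rho^\dagger$. For $t>0$ this density vanishes on $\partial\Omega$, where $\rho^*$ is positive.

*Proof.* We use the logarithmic transform [8]. Put $B=-4\int\rho_0\log h(0)$. The density $\rho=\rho_v$ is compactly supported in $\Omega$, so

$$\frac d{dt}\int\rho\log h=\int\rho\big(r\cdot\nabla\log h-|\nabla\log h|^2\big).$$

Integrating in time gives

$$L(v)=B+\iint\rho\,|r-2\nabla\log h|^2.\tag{5.1}$$

The function $\varrho=h(g+\varepsilon e^{-V})$ is positive in $\Omega$. It solves the Fokker–Planck equation with drift $2\nabla\log h-\nabla V$. With $\xi=\nabla\log(\rho/\varrho)$,

$$\frac d{dt}\int\rho\log\frac\rho\varrho=\int\rho\,\xi\cdot(r-2\nabla\log h-\xi)\le\frac14\int\rho\,|r-2\nabla\log h|^2 .$$

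The integral on the left is nonpositive at $t=0$. Letting $\varepsilon\to0$ gives $4D_{KL}(\rho(t)\|\rho^\dagger(t))\le L(v)-B$.

It remains to prove $\mathcal A(T)\le B$. The density $\rho^\dagger$ has flux $g\nabla h-h\nabla g-gh\nabla V$ and residual $2\nabla\log h$. Integration by parts gives

$$\frac d{dt}\int gh\log h=\int gh\,|\nabla\log h|^2,\qquad
\frac d{dt}\int gh\log(ge^V)=-\int gh\,|\nabla\log(ge^V)|^2 .$$

There are no boundary terms, because $g$ and $h$ vanish linearly on $\partial\Omega$ for $0<t<T$. These identities show that the curve has finite energy and loss $B$. It belongs to $\mathcal S$, so Corollary 4.3 applies. ∎

### 5.2. Several components

Let $\lambda_1$ denote the first Dirichlet eigenvalue, and set

$$\Lambda=\inf\Big\{\sum_{i=1}^kM_i\lambda_1(\omega_i):\ \omega_1,\dots,\omega_k\subset\Omega\text{ open, nonempty and disjoint}\Big\}.$$

This is a weighted form of the optimal partition problem of [3, 4].

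**Theorem 5.2.** *Let $m=1$ and $V=W=0$. In every dimension,*

$$\mathcal A(T)\ge4\Lambda T-2\int_\Omega\rho_0\log(|\Omega|\rho_0)\,dx .$$

*If $d\ge4$, then $\mathcal A(T)/T\to4\Lambda$ as $T\to\infty$.*

*Proof.* Every flow satisfies $I(\rho_v(t))\ge4\sum_iM_i\lambda_1(X_t(U_i))\ge4\Lambda$. The uniform density minimizes $E$, so (2.2) gives the lower bound.

For the upper bound, choose $L^2$-normalized functions $\phi_i\in C_c^\infty(\Omega)$ with disjoint supports and $\sum_iM_i\int|\nabla\phi_i|^2<\Lambda+\varepsilon$. After logarithmic cutoffs, their supports avoid the $(d-2)$-skeleton of a fine grid. Lemma 4.8(2) gives $\Phi\in\mathcal G$ with $\operatorname{supp}\phi_i\subset\Phi(U_i)$.

Join $\rho_{0,i}$ to $\Phi^{-1}_\#(M_i\phi_i^2)$ by Lemma 4.7. Transport the result along an isotopy from the identity to $\Phi$, and then keep it at rest. This curve belongs to $\mathcal S$, and its loss is at most $C_\varepsilon+4(\Lambda+\varepsilon)T$. Corollary 4.3 completes the proof. ∎

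### 5.3. The porous-medium case

**Theorem 5.3.** *Let $m>1$ and $V=W=0$. Suppose either that $k=1$ and $d\ge2$, or that $d\ge4$. Then $\mathcal A(T)=0$ if and only if $\rho^*$ vanishes on $[0,T]\times\partial\Omega$ and $\{\rho^*(T)>0\}$ has $k$ components.*

In this range, hole filling and self-contact of a droplet create no gap, although no flow can reproduce them exactly.

*Proof.* We use the following standard properties [6, 21]. The solution is continuous on $[0,T]\times\overline\Omega$ and smooth in $\Omega$ where it is positive. Its positivity set in $\Omega$ increases with time. Finally, $\iint H''(\rho^*)|\nabla\rho^*|^2<\infty$, by the entropy estimate.

By Theorem 3.1(b), we may assume that $\rho^*$ vanishes on the boundary. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $F_a(z)=z\chi(z/a)^2$ and $j^*=-\rho^*\nabla H'(\rho^*)$.

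For a component $P$ of $\{\rho^*(T)>0\}$, the pair

$$\big(F_a(\rho^*),\ F_a'(\rho^*)j^*\big)\mathbf 1_P\tag{5.2}$$

is smooth and compactly supported in $P$. Its source satisfies

$$|s|\le CH''(\rho^*)|\nabla\rho^*|^2\,\mathbf 1_{\{a<\rho^*<2a\}},$$

so $\|s\|_1\to0$ as $a\to0$. The mass in $P$ is therefore constant in time, and $P$ contains some $U_i$. Thus there are at most $k$ such components. If there are fewer than $k$, Theorem 3.1(a) gives $\mathcal A(T)>0$.

Otherwise, each component contains exactly one $U_i$. Delay $\rho^*$ by a time $\tau$; the delayed solution has loss $\tau G(\rho_0)$. Apply Lemma 4.6 to the delayed pairs (5.2), and normalize the masses.

As $a\to0$, the densities and fluxes converge in $L^1$ to those of the delayed solution. The quantities $j/\sqrt\sigma$ and $\nabla\sigma^{m-1/2}$ of (5.2) converge in $L^2$ by dominated convergence. By Lemma 4.6 with $q=m-1$, the repair increases their norms by $o(1)$. The repaired quantities therefore also converge strongly, and the loss tends to $\tau G(\rho_0)$.

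Inequality (4.1) with $q=0$ gives a time in $(\tau/2,\tau)$ at which the Fisher informations are bounded uniformly in $a$. At that time the densities are bounded and converge to $\rho_{0,i}$ in $L^2(\Omega)$. Reconnect them to the datum by Lemma 4.7.

We obtain bounded curves in $\mathcal S$ with loss at most $\tau G(\rho_0)+o(1)$. Theorem 4.2 and (F3) give $\mathcal A(T)\le\tau G(\rho_0)$ for every $\tau>0$. ∎

## 6. Examples

**Example 6.1 (Heat equation in a ball).** Let $\Omega$ be the unit ball of $\mathbb R^3$, and let $m=1$ and $V=W=0$. Take $\rho_0$ as in Theorem 5.1. The eigenfunction expansions of $g$ and $h$ give, as $T\to\infty$,

$$\mathcal A(T)=4\pi^2T+O(1),\qquad\rho^\dagger(T/2,x)\to\frac{\sin^2(\pi|x|)}{2\pi|x|^2}.$$

The exact solution tends to $3/(4\pi)$. At the center, the limit selected by the loss is too large by the factor $2\pi^2/3\approx6.6$.

**Example 6.2 (Dimensions two and three).** Take two concentric circles in $\Omega$ if $d=2$, or two linked round circles if $d=3$. Let $U_i$ be a small ball centered at a point of the $i$-th circle. Rotating $U_i$ along that circle sweeps out an annulus or a solid torus $A_i$. For small radii, the closures of $A_1$ and $A_2$ are disjoint and lie in $\Omega$.

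Let $\rho_i(t)$ be the average of $\rho_{0,i}$ over rotation angles in $[0,2\pi\min(1,2t/T)]$. By (F1), this defines a curve in $\mathcal S$. We claim that its density $\rho$ is not an $L^1$ limit of flows of bounded energy.

Suppose that it were. By (F4) and Fatou's lemma, there are a subsequence and a time $t>T/2$ at which the square roots of the two phases are bounded in $H^1$ and converge in $L^2$. Their limits satisfy $u_1u_2=0$ and $u_1+u_2=\sqrt{\rho(t)}$.

On each $A_i$, the function $u_1/\sqrt{\rho(t)}$ is locally in $H^1$ and takes only the values $0$ and $1$. It is therefore constant there. Both phases have positive mass, so $A_1$ and $A_2$ carry different phases.

By Fubini's theorem and Fatou's lemma, each $A_i$ contains a circle of rotation on which a further subsequence is bounded in $H^1$ and converges uniformly. For large $n$, one of these circles lies in $X_t^n(U_1)$ and the other in $X_t^n(U_2)$. The circles are nested or linked, whereas their preimages lie in disjoint balls. This is impossible for a homeomorphism of $\overline\Omega$.

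Theorem 4.2 therefore fails for $k=2$ and $d\in\{2,3\}$.

## 7. Conclusion and Outlook

For linear diffusion in $d\ge2$ and data satisfying Assumption 4.1, strict positivity can be weakened exactly to the condition that $U$ is connected and meets the boundary. Outside that class, no increase in network size brings the population loss to zero. In the range of Theorem 4.2, we have identified the problem that the method solves instead.

Several questions remain. For several components in dimensions two and three, we have lower bounds but no description of the closure, which must record nesting and linking. We do not know whether the collar assumption can be removed. Finally, all results concern the continuous-time population loss. A finite set of particles may miss a thin region of low density, and the effect of this on training is not analyzed here.

## Appendix A. Technical Proofs

**Proof of Lemma 4.5.** Convergence in energy is invariant under a fixed diffeomorphism, so we identify $\overline\Omega$ with a closed hemisphere. Reflection across the equator gives a curve on the sphere. Reflections at $t=0$ and $t=T$, which reverse the sign of the flux, make it periodic in time.

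Mollify in time, and average the pushforwards of the curve under rotations. For the average, use a smooth probability density on $SO(d+1)$ that is concentrated near the identity and invariant under conjugation by the equatorial reflection.

The result is a smooth solution of the continuity equation. It is symmetric, so its flux is tangent to the equator. Its energy in the round metric does not increase, by (F1), and (F2) gives convergence. The assertions on supports and upper bounds follow from the construction. ∎

**Proof of Lemma 4.6.** We use a forward and a backward factor, as in the Schrödinger problem [11]. Put $\sigma_\theta=\sigma+\theta$ with $\theta>0$. Solve, with Neumann conditions,

$$
\begin{aligned}
\sigma_\theta\partial_tf+j\cdot\nabla f&=\nabla\cdot(\sigma_\theta\nabla f)-s_+f, & f(0)&=1,\\
-\sigma_\theta\partial_tg-j\cdot\nabla g&=\nabla\cdot(\sigma_\theta\nabla g)-s_-g, & g(T)&=1 .
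\end{aligned}
$$

The maximum principle gives $0<f,g\le1$. Since $s=s_+-s_-$, the pair

$$\hat\sigma=fg\,\sigma_\theta,\qquad\hat j=fg\,j+\sigma_\theta(f\nabla g-g\nabla f)$$

solves the continuity equation with no flux.

Let $\beta(f)=f\log f-f+1\ge0$. Then

$$\frac d{dt}\int\sigma_\theta\beta(f)+\int\sigma_\theta\frac{|\nabla f|^2}f=\int\big(s_+(1-f)-s_-\beta(f)\big)\le\int s_+ .$$

Also $\frac d{dt}\int\sigma_\theta(1-f)\le\int s_+$. The corresponding estimates for $g$ hold backward in time, with $s_-$ in place of $s_+$. Hence

$$\sup_t\int\sigma_\theta(1-fg)\le\|s\|_1,\qquad\|R\|_2\le\alpha,\quad\text{where }R=\sqrt{\sigma_\theta}\Big(\frac{|\nabla f|}{\sqrt f}+\frac{|\nabla g|}{\sqrt g}\Big).$$

Pointwise,

$$
\frac{|\hat j|}{\sqrt{\hat\sigma}}\le\frac{|j|}{\sqrt{\sigma_\theta}}+R,\qquad
\frac{|\nabla\hat\sigma|}{\sqrt{\hat\sigma}}\le\frac{|\nabla\sigma|}{\sqrt{\sigma_\theta}}+R,\qquad
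|\hat j-j|\le(1-fg)|j|+\sqrt{\sigma_\theta}\,R .
$$

These give all the stated bounds with $\sigma_\theta$ in place of $\sigma$. Let $\theta\to0$, using (F4) and weak lower semicontinuity. ∎

**Proof of Lemma 4.7.** Define

$$\psi=\int_0^1\Theta_{s\#}\rho_{0,i}\,ds,\qquad J_0=w\int_0^1(1-s)\,\Theta_{s\#}\rho_{0,i}\,ds .$$

Then $\rho_{0,i}-\psi=\nabla\cdot J_0$, $|J_0|\le C\psi$ and $I(\psi)<\infty$. Moreover, $\psi>0$ on the connected set $\Theta_1(U_i)$.

Put $\eta=\|\sigma-\rho_{0,i}\|_{L^2(\Omega)}$. We can write $\sigma-\rho_{0,i}=\nabla\cdot J_1$, where $J_1$ is tangent to $\partial\Omega$, is supported in a fixed compact subset of $\Theta_1(U_i)$, and has $L^2$ norm at most $C\eta$. It is smooth if $\sigma$ is. This is the construction of [14]: split the function into pieces of zero mean in finitely many coordinate boxes and half-boxes, and take primitives one variable at a time.

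Let $\bar\sigma=(1-\theta)\rho_{0,i}+\theta\psi$ with $0<\theta<1$. For $\nu\in\{\rho_{0,i},\sigma\}$, we have

$$\nu-\bar\sigma=\nabla\cdot J,\qquad\int|J|^2/\bar\sigma\le C(\theta+\eta^2/\theta).$$

The path $\nu+s^2(\bar\sigma-\nu)$, $0\le s\le1$, has flux $2sJ$ and is at least $s^2\bar\sigma$. Its kinetic energy is thus at most $4\int|J|^2/\bar\sigma$. Its Fisher information is at most $C+I(\sigma)$, by convexity.

Go from $\rho_{0,i}$ to $\bar\sigma$, and then to $\sigma$, in total time $\tau'$. The energy is at most

$$C\tau'\big(1+I(\sigma)\big)+C(\theta+\eta^2/\theta)/\tau' .$$

For small $\eta>0$, take $\theta=\eta$ and $\tau'=\sqrt\eta$. ∎

**Proof of Lemma 4.8.** A compact convex set can be shrunk toward any of its points by an isotopy supported in a small neighborhood of the set. In a connected open set of dimension at least two, finitely many distinct points can be moved to any distinct positions. Hence the pieces of a cluster in such a set can be moved into prescribed open subsets by a compactly supported isotopy.

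*(1)* We first find an open set $B\subset O$ and a smooth flow $F_s$ such that $F_s(B)$ increases to $\overline\Omega\setminus P$. Identify $\overline\Omega$ with the closed unit ball.

If $O$ misses the boundary, arrange that $0\in O$. Take a small ball about $0$ and the flow of $(1-|x|^2)x$. Otherwise, choose $q\in O\cap\partial\Omega$ and put $p=-q$. A Möbius map sends the ball to a half-space, with $q\mapsto0$ and $p\mapsto\infty$. In those coordinates, take a small half-ball and the dilations.

Let $\Psi$ be a diffeomorphism, compactly supported in $O\cap\Omega$, with $\Psi(C)\subset B$. Then

$$\Psi^{-1}F_s\Psi(O)\supset\Psi^{-1}F_s(B)\supset C .$$

The middle set contains $K$ for large $s$. Rescaling $s$ gives the required isotopy.

*(2)* We push the sets onto the dual skeleton, a device used in engulfing [19] and in the approximation of Sobolev maps [9]. Scale the grid to be the integer grid. Let $\Gamma$ be the set of points with at least $d-1$ coordinates in $\mathbb Z+\frac12$. Each $\Gamma_i=\Gamma\cap A_i$ is a finite union of segments.

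The difference set of two segments spans a linear space of dimension at most three. Since $d\ge4$, there is a vector $e$ outside all these spaces. The sets $\Gamma_i+t\,i\,e$ are then pairwise disjoint for all $t\ge0$, and they lie in disjoint closed balls for large $t$.

After a preliminary homothety of small ratio, this motion and these balls lie inside $\Omega$. Cutting off the velocities extends the motion to an isotopy. Next, move the $i$-th ball into $U_i$. We obtain $\Psi\in\mathcal G$ with $\Psi(\Gamma_i)\subset U_i$.

Let $R_s$ be the flow of $\dot x_a=\sin(2\pi x_a)$, $1\le a\le d$, cut off outside $\bigcup_iA_i$. It preserves each $A_i$. There is $\eta>0$ such that every point of $K_i$ has at most one coordinate within $\eta$ of an integer. All its other coordinates tend uniformly to $\mathbb Z+\frac12$.

Hence $R_s(K_i)$ lies in the neighborhood $\Psi^{-1}(U_i)$ of $\Gamma_i$ for large $s$. Take $\Phi=(\Psi R_s)^{-1}$.

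*(3)* Mark a point $c_a$ in each of the $N$ convex pieces, and let $i(a)$ be the index of its cluster. Take any isotopy $\Phi_s$ from $\Phi$ to $\Phi'$. Then $\gamma_a(s)=\Phi_s^{-1}(c_a)$ defines a path in the space of $N$ distinct ordered points of $\Omega$. This space is simply connected, because it is obtained from the convex set $\Omega^N$ by removing subspaces of codimension $d\ge3$.

Since each $U_i$ is connected, there is a smooth homotopy $\gamma_a(s,\lambda)$ of this path, with fixed endpoints, such that $\gamma_a(s,1)\in U_{i(a)}$. Extend the vectors $\partial_\lambda\gamma_a$ by small bump functions, and integrate in $\lambda$. This gives diffeomorphisms $G_s$ with $G_0=G_1=\mathrm{id}$ and $G_s(\gamma_a(s))=\gamma_a(s,1)$.

The isotopy $\tilde\Phi_s=\Phi_sG_s^{-1}$ joins $\Phi$ to $\Phi'$. By compactness, $\tilde\Phi_s(U_{i(a)})$ contains a fixed ball $B_a$ about $c_a$ for all $s$.

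Choose an isotopy $\Xi_\lambda$ from the identity, supported in $\bigcup_i\big(\Phi(U_i)\cap\Phi'(U_i)\big)$, such that $\Xi_1(B_a)$ contains the $a$-th piece. Concatenate $\Xi_\lambda\Phi$, $\Xi_1\tilde\Phi_s$ and $\Xi_{1-\lambda}\Phi'$. ∎

**Proof of Lemma 4.9.** Choose $\chi\in C_c^\infty(\mathbb R;[0,1])$, equal to $1$ near $0$, with $\sqrt{1-\chi^2}$ smooth. Put $e_n=\chi(nu_0)^2\rho_0$. Then $\rho_0-e_n$ is compactly supported in $U$, and

$$e_n\to0\ \text{ in }C^1,\qquad I(e_n)\to0,\qquad I(\rho_0-e_n)\to I(\rho_0).$$

For $0<\eta<1$, define

$$b_0=\eta\rho_0+(1-\eta)e_n,\qquad b_1=b_0-(1-\eta)(\Phi_\tau^{-1})_\#e_n .$$

The subtracted term is supported in the compact set $\Phi_\tau^{-1}(\overline U)\subset U$, on which $b_0\ge c\eta$. For $n$ large depending on $\eta$, we therefore have $b_1\ge b_0/2$. For such $n$, both $b_0$ and $b_1$ have supremum and Fisher information at most $C\eta$.

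Set

$$
(a,j_a,b)=
\begin{cases}
\big((1-\eta)(\rho_0-e_n),\ 0,\ \Phi_{t\#}b_0\big), & t\le\tau,\\[2pt]
\big((1-\eta)\sigma,\ (1-\eta)j,\ \Phi_{t\#}b_1\big), & t>\tau .
\end{cases}
$$

The sum $a+b$ starts at $\rho_0$ and is continuous at $t=\tau$. Let $w_t$ be the velocity field of $\Phi_t$. Then $a+b$ solves the continuity equation with velocity

$$v=w_t+\frac{j_a-aw_t}{a+b}.$$

The numerator has compact support in $\mathcal O$, where $b>0$. Extending the fraction by zero makes $v$ smooth and tangent to $\partial\Omega$. By uniqueness for the continuity equation, $\rho_v=a+b$.

The isotopy does not depend on $\eta$, so $\|b\|_\infty+\mathcal E(b,bw_t)\le C_\Phi\,\eta$. By (F1) and (F2), these flows converge to $(\sigma,j)$ in energy as $\eta\to0$ and $n\to\infty$. Their densities converge uniformly. Mollifying $v$ in time and using Remark 4.4 gives $C^\infty$ fields. ∎
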